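# Tight Iteration Bounds for Predetermined Step Sizes in the Zhao–Zhang Interior-point Algorithm for Semi-definite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Zhang proved an $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ bound for a large-update interior-point method (IPM) for semi-definite optimization (SDO) whose kernel function has a parameter $1\le p<2$. Their experiments use step sizes fixed in advance. We determine how far such step sizes can improve the bound. Let the update parameter be fixed, the threshold a small constant multiple of $n$, and the initial proximity at most 1. Consider the step-size sequences, restarted after each barrier update, that preserve strict feasibility on all problems. The best of them needs
$$\Theta\Big(\sqrt n\,\frac{(\log n)^{3/2}}{\sqrt{\log\log n}}\,\log\frac n\epsilon\Big)$$
iterations, and a constant sequence attains this order. If any $1\le p\le n^{o(1)}$ is allowed, the optimum becomes $\Theta(\sqrt{n\log n/\log\log n}\,\log\frac n\epsilon)$. For fixed $p\in[1,2]$ and threshold $o(n)$, we also locate the constant step size at which feasibility is lost, including its leading coefficient.

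**Keywords** Semi-definite optimization, Kernel function, Interior-point algorithm, Step size, Lower bound

## 1. Introduction

This paper concerns the limits of a large-update primal-dual IPM for the pair of problems
$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$
where the matrices are symmetric of order $n$ and the $A_i$ are linearly independent.

Peng, Roos and Terlaky [11] and Bai, El Ghami and Roos [4] showed that suitable kernel functions give large-update IPMs with $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. As far as we know, this is the best published bound in their framework. Wide-neighborhood methods of a different design attain $O(\sqrt n\log\frac n\epsilon)$ [1, 9]. Extending [13], Zhao and Zhang [14] studied the kernel function
$$\psi(t)=\frac{t^2-1}{2}-(t-1)e^{p(\frac1t-1)},\qquad t>0,\tag{1}$$
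and obtained $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ for $1\le p<2$. In their computations the step size is a constant. They report that larger steps and larger $p$ both help, and they note that the step must have an upper limit.

Among lower bounds, Todd and Ye [12] proved $\Omega(n^{1/3})$ for a class of long-step methods. Deza, Nematollahi and Terlaky [7] used repeated constraints, as we also do, to force $\sqrt n/\mathrm{polylog}\,n$ turns of the central path. The exponential bound of [2] concerns extremely large reductions of the duality gap. These results do not decide which factor beyond $\sqrt n$ a single barrier update requires. For gradient descent, predetermined schedules with occasional long steps are polynomially faster than constant steps [3], and lower bounds come from problems tailored to the long steps of a schedule [10]. Our examples are tailored in the same spirit. Scalar maps were used to study fixed steps in affine scaling in [6].

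Motivated by [14], we ask what predetermined steps and a free choice of $p$ can achieve. The update parameter $\theta\in(0,1)$ is fixed, $\tau\ge1$ is the threshold, $0<\epsilon\le1$, and $p=p(n)\ge1$ satisfies $\log p=o(\log n)$. Put
$$\beta=\frac1{\sqrt{1-\theta}},\quad Q=p+\tfrac12\log n,\quad \rho=\frac pQ,\quad \omega=\frac{\rho^2}{Q},\quad \alpha_*=\sqrt{\frac{\omega\log Q}{n}}.\tag{2}$$
A schedule prescribes the step size as a function of the number of steps since the last update. It is safe if it preserves strict feasibility on all problems, from all starting points of proximity at most 1. We prove the following.

- If $\tau\le n$, a constant step of order $\alpha_*$ is safe. From those starting points it needs $O(\alpha_*^{-1}\log\frac{2n}\tau)$ iterations per update (Theorem 5.4).
- If $\tau\le\theta^2n/128$, every safe schedule needs $\Omega(\alpha_*^{-1})$ iterations per update (Theorem 6.5).
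- For fixed $p\in[1,2]$ and $\tau=o(n)$, constant steps pass from safe to unsafe at
$$\frac{4\sqrt2\,p}{\psi'(\beta)}\sqrt{\frac{\log\log n}{n(\log n)^3}}$$
(Theorem 7.3).

For $\tau=\Theta(n)$ the first two bounds match. The best choice $p=\Theta(\log n)$ gives $\sqrt{n\log n/\log\log n}$ iterations per update. For our starting points this improves on the order $\sqrt n\log n$ of [4, 11]. However, no safe schedule and no $p$ in our range reaches the small-update order $\sqrt n$.

Section 2 recalls the search direction, and Section 3 states the algorithm. Section 4 collects properties of $\psi$. The upper bound, the lower bound and the sharp constant are proved in Sections 5, 6 and 7. Section 8 closes the paper.

We write $E$ for the identity matrix, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $a_+=\max\{a,0\}$. The notation $a\sim a'$ means $a/a'\to1$. All statements are for sufficiently large $n$. Implied constants depend only on $\theta$ and on parameters declared fixed. We often use $Q=n^{o(1)}$ and $\omega\ge Q^{-3}$.

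## 2. Preliminaries

For a strictly feasible pair $(X,S)$, let $P\succ0$ satisfy $PSP=X$. Put $D=P^{1/2}$ and
$$V=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$
Let $v_i$ be the eigenvalues of $V$. The proximity is $\Psi(V)=\sum_i\psi(v_i)$. The search direction of [14] is the unique solution of
$$\Delta S\in\mathcal L:=\mathrm{span}\{A_i\},\qquad \Delta X\in\mathcal L^\perp,\qquad D_X+D_S=-\psi'(V).\tag{3}$$
For a step size $\alpha$ define
$$M=V-\tfrac\alpha2\psi'(V),\qquad N=\tfrac\alpha2(D_S-D_X).$$
Then $V+\alpha D_X=M-N$ and $V+\alpha D_S=M+N$. The square of the new scaled matrix $V_+$ is similar to $(M-N)(M+N)$. Since $D_X\bullet D_S=0$,
$$\|N\|=\tfrac\alpha2\|\psi'(V)\|,\qquad \|V_+\|^2=\|V\|^2-\alpha\,V\bullet\psi'(V).\tag{4}$$

In the next two lemmas, $M$ and $N$ are any symmetric matrices with $M\pm N\succ0$. The numbers $m_i$ and $(v_i^+)^2$ are the eigenvalues of $M$ and $(M-N)(M+N)$, in non-increasing order.

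**Lemma 2.1.** We have $(v_i^+)^2=m_i^2-d_i$, where $d_i\ge0$ and $\sum_i d_i=\|N\|^2$.

*Proof.* Bhatia and Kittaneh [5] proved the singular value inequality $2s_i(A^TB)\le s_i(AA^T+BB^T)$. Taking $A=(M-N)^{1/2}$ and $B=(M+N)^{1/2}$ gives $v_i^+\le m_i$. The sum of the $d_i$ follows by taking traces. □

**Lemma 2.2.** For matrices of order 2,
$$m_1-m_2\le v_1^+-v_2^++6\,\frac{|\mathrm{Tr}\,N|\,\|N\|}{\mathrm{Tr}\,M}.$$

*Proof.* Write $M=aE+M'$ and $N=\nu E+N'$ with $M',N'$ traceless. Put $r=(m_1-m_2)/2$ and $e=|\nu|\|N\|/a$. Then $\det(M\pm N)=\mathcal D\pm2\mathcal E$, where
$$0<\mathcal D=a^2+\nu^2-r^2-\tfrac12\|N'\|^2\le a^2+\nu^2,\qquad \mathcal E=a\nu-\tfrac12M'\bullet N'.$$
Consequently,
$$\tfrac14(v_1^+-v_2^+)^2=\tfrac14\mathrm{Tr}(M^2-N^2)-\tfrac12\sqrt{\mathcal D^2-4\mathcal E^2}\ \ge\ r^2-\nu^2+\frac{\mathcal E^2}{a^2+\nu^2}\ \ge\ r^2-2er-e^2 .$$
This gives $r\le\frac12(v_1^+-v_2^+)+3e$. □

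## 3. The primal-dual algorithm with predetermined steps

The following is the algorithm of [14], with step sizes read from a *schedule* $\alpha_0,\alpha_1,\ldots>0$. The schedule may depend on $n,p,\theta,\tau,\epsilon$, but not on the problem data or the iterates.

> **Input:** a strictly feasible $(X,y,S)$ whose scaled matrix $V^0$ at $\mu=1$ satisfies $\Psi(V^0)\le\tau$.
>
> **while** $n\mu\ge\epsilon$ **do**
>
> &emsp; $\mu:=(1-\theta)\mu$; $k:=0$;
>
> &emsp; **while** $\Psi(V)>\tau$ **do**
>
> &emsp;&emsp; solve (3); $(X,y,S):=(X,y,S)+\alpha_k(\Delta X,\Delta y,\Delta S)$; $k:=k+1$.

**Definition 3.1.** A schedule is *safe* if all iterates are positive definite, for every problem of order $n$ and every starting point with $\Psi(V^0)\le1$.

An update of $\mu$ replaces $V$ by $\beta V$. Our examples involve only the first inner loop, and we rescale them so that $\mu=1$ during that loop. An example is specified by $\mathcal L$ and one pair $X,S\succ0$. The data $b$ and $C$ are chosen to make this pair feasible.

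## 4. Properties of the Kernel Function

Put $\zeta=p(1/t-1)$ and $f(w)=-\sqrt w\,\psi'(\sqrt w)$. Differentiation gives
$$G(t):=t-\psi'(t)=\Big(1+\frac\zeta t\Big)e^\zeta,\qquad \psi''(t)=1+\frac{p(2+\zeta)}{t^3}e^\zeta .$$
For large $p$ the function $\psi$ is not convex, so we use the following properties instead.

**Lemma 4.1.**

(a) $\psi'(t)$ has the sign of $t-1$, $|\psi'(t)|\ge|t-1|$, and $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.

(b) For $t\ge1$ we have $\psi(t)\le\frac12(t^2-1)$, $\psi'(t)\le t+1$ and $|\psi''(t)|\le3p$. For fixed $t'>1$, $\psi''$ is bounded on $[t',\infty)$ uniformly in $p$. Moreover $f(w)\ge-2w$ for all $w>0$.

(c) For $t\le1$ we have $p/t^2\le-G'/G\le3p/t^2$ and $0<\psi''\le4pG/t^2$. The functions $G$ and $f$ decrease on $(0,1]$.

*Proof.* We have
$$\psi=\tfrac12(t-1)^2+(t-1)(1-e^\zeta),\qquad \psi'=(t-1)+(1-e^\zeta)-\zeta e^\zeta/t.$$
All three terms of $\psi'$ have the sign of $t-1$, which proves (a). For (b), use $|\zeta|e^\zeta\le1$ and $|2+\zeta|e^\zeta\le2$ for $\zeta\le0$, and note that $|\zeta|=\Theta(p)$ for $t\ge t'$. Part (c) follows from
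$$-\frac{G'}{G}=\frac p{t^2}\cdot\frac{2+\zeta}{t+\zeta},\qquad t+\zeta\ge1,\qquad f(t^2)=tG(t)-t^2.\tag{5}$$
□

**Lemma 4.2.** Suppose that $t_0\le1$ and $t_0^aG(t_0)=n^{1/2+o(1)}$ for a fixed real $a$. If $t^2=t_0^2-2\omega s$ with $|s|=o(\log n)$, then
$$t\sim t_0\sim\rho,\qquad -\psi'(t)\sim G(t)=G(t_0)\,e^{(1+o(1))s}.$$
Furthermore, $-(\log f)'=\Theta(1/\omega)$ on $[t_0^2/3,\ t_0^2+\omega]$.

*Proof.* Since $1\le1/t_0\le1+\zeta(t_0)$, the hypothesis gives $\zeta(t_0)\sim\frac12\log n$. Hence $t_0=p/(p+\zeta(t_0))\sim\rho$. Passing from $t_0$ to $t$ changes $\zeta$ by $O(|s|)$. By (5), the derivative of $\log G$ with respect to $t^2$ is therefore $\sim-p/(2\rho^3)=-1/(2\omega)$ in this range. The last assertion also follows from (5), because $t=\Theta(\rho)$, $p/t\to\infty$ and $G(t)\to\infty$ on the stated interval. □

**Lemma 4.3.** If $\tau\le\theta^2n/128$, no inner loop can stop before the sum of its step sizes reaches $\theta/4$.

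*Proof.* By Lemma 4.1(a), $\Psi(V)\le\tau$ implies $|\,\|V\|-\sqrt n\,|\le\theta\sqrt n/8$. A completed inner loop therefore multiplies $\|V\|^2$ by at most
$$(1-\theta)\Big(\frac{1+\theta/8}{1-\theta/8}\Big)^2\le1-\frac\theta2 .$$
By (4) and Lemma 4.1(b), a step of size $\alpha$ multiplies $\|V\|^2$ by at least $1-2\alpha$. □

## 5. Analysis of the Algorithm with Small Steps

Let $\tau\le n$, and let $\Gamma$ be a constant such that
$$\|(v-\beta)_+\|\le\beta\sqrt{2\tau}\quad\Longrightarrow\quad\sum_{v_i\ge1}\psi'(v_i)^2\le\Gamma^2n.\tag{6}$$
By Lemma 4.1(b), $\Gamma=4\beta$ always works. If $p\in[1,2]$ is fixed, then $\psi'$ is increasing and $\psi'(t)\le\psi'(\beta)+6(t-\beta)_+$. In that case any fixed $\Gamma>\psi'(\beta)$ works when $\tau=o(n)$.

Fix $0<\gamma<1$ and constants $\gamma_1,\sigma$ with $\gamma^2<\gamma_1<2\sigma<1$. Put
$$\bar\alpha=\frac{2\gamma\alpha_*}{\Gamma},\qquad \bar d=\gamma_1\omega\log Q,\qquad \lambda(t)=\frac{\bar\alpha\,p\,G(t)}{2t^2}.$$
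Define $t_1<1$ by $\lambda(t_1)=1$. By Lemma 4.2, $t_1\sim\rho$ and $G_1:=G(t_1)\sim2\rho/(\bar\alpha Q)$. We shall maintain the conditions
$$W_t(V):=\sum_i(t^2-v_i^2)_+\le\frac{\bar d}{\lambda(t)}\quad(t_1\le t\le1),\qquad \|(v-\beta)_+\|\le\beta\sqrt{2\tau}.\tag{7}$$
Controlling all levels at once is reminiscent of the analysis of cup games [8].

**Lemma 5.1.** Under (7), every $v_i<1$ satisfies $v_i\ge\rho/2$ and $G(v_i)\le Q^\sigma G_1$. Moreover,
$$\sum_{v_i<1}\psi'(v_i)^2=o(n).$$

*Proof.* Taking $t=t_1$ gives $v_i^2\ge t_1^2-\bar d$. The first two claims follow from Lemma 4.2.

Let $1\le y\le G_1$ and $G(t)=y$ with $t\le1$. If $v_i<1$ and $G(v_i)\ge e^3y$, then $p/v_i-p/t\ge1$ by Lemma 4.1(c). Thus $t^2-v_i^2\ge t^2\rho/(2p)$. By (7), there are at most $4\bar d/(\bar\alpha\rho y)$ such indices. Apply this count with $y=1,2,4,\ldots$ and with $y=G_1$. The indices with $G(v_i)\ge e^3$ contribute
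$$O\Big(\frac{Q^{2\sigma}G_1\bar d}{\bar\alpha\rho}\Big)=O\Big(\frac{Q^{2\sigma-1}\bar d}{\bar\alpha^2}\Big)=O(Q^{2\sigma-1}n)=o(n).$$
The remaining indices have $v_i\ge1/4$ and $\psi'(v_i)^2=O(p(1-v_i^2))$. They contribute $O(pW_1(V))=O(\bar d/\bar\alpha)=o(n)$. □

**Lemma 5.2.** Suppose that $\Psi(V^0)\le\min\{\tau,n^{1/3}\}$ and that all step sizes are at most $\bar\alpha$. Then all iterates are positive definite, and (7) holds from the first update on.

*Proof.* For $t\le1$ and $v<t/\beta$ we have
$$\psi(v)\ge\int_{t/\beta}^t(G(t)-s)\,ds=\Omega(t^2G(t)).$$
Hence $W_t(\beta V^0)=O(n^{1/3}/G(t))$, whereas $\bar d/\lambda(t)=n^{1/2+o(1)}/G(t)$ for $t\ge t_1$. Later updates can only decrease $W_t$. The second condition in (7) holds after every update by Lemma 4.1(a).

Now take a step of size $\alpha\le\bar\alpha$ from a point satisfying (7). By (4), (6) and Lemma 5.1,
$$\|N\|^2\le\tfrac14\alpha^2(\Gamma^2+o(1))n\le(\alpha/\bar\alpha)\bar d=o(\rho^2).$$
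Label the eigenvalues of $M$ as $m_i=v_i-\frac\alpha2\psi'(v_i)$, and label the $v_i^+$ and $d_i$ accordingly. If $v_i\ge1$, then $1\le m_i\le v_i$. If $v_i<1$, then $v_i\le m_i\le v_i+o(\rho)<\beta$. Thus $M\pm N\succ0$, and Lemma 2.1 shows that the second condition in (7) is preserved.

For $v_i<t\le1$, Lemma 4.1(c) gives
$$-\psi'(v_i)\ge G(v_i)-G(t)\ge G(t)\Big(\frac p{v_i}-\frac pt\Big).$$
It follows that $m_i^2-v_i^2\ge-\alpha v_i\psi'(v_i)\ge(\alpha/\bar\alpha)\lambda(t)(t^2-v_i^2)$. For $t_1\le t\le1$, Lemma 2.1 now yields
$$W_t(V_+)\le\Big(1-\frac\alpha{\bar\alpha}\lambda(t)\Big)W_t(V)+\frac\alpha{\bar\alpha}\bar d\le\frac{\bar d}{\lambda(t)} .$$
□

**Lemma 5.3.** Under the assumptions of Lemma 5.2, each step satisfies $\Psi(V_+)\le(1-\Omega(\alpha))\Psi(V)$.

*Proof.* We first show that $\Delta_i:=\psi(v_i)-\psi(m_i)$ satisfies
$$\Delta_i=\Omega\big(\alpha\max\{\psi(v_i),\ Q^{-\sigma}\psi'(v_i)^2\}\big).\tag{8}$$
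Let $K_i=4p$ if $v_i\ge1$, and $K_i=4pG(v_i)/v_i^2$ otherwise. Then $|\psi''|\le K_i$ on $[\min\{v_i,1\},\infty)$. If $\alpha K_i\le2$, Taylor's formula gives $\Delta_i\ge\frac\alpha4\psi'(v_i)^2$, which implies (8).

Suppose instead that $\alpha K_i>2$. Then $v_i<1$ and $R:=-\psi'(v_i)\sim G(v_i)\ge n^{1/2-o(1)}$. The point $v_i+R/K_i$ is at most $\min\{m_i,1\}$, and $m_i<\beta$. Since $\psi$ decreases up to 1 and increases afterwards,
$$\Delta_i\ge\frac{R^2}{2K_i}-\psi(\beta)\ge\frac{R^2}{4K_i}.$$
Here $K_i=O(Q^\sigma/\bar\alpha)$, $R/K_i=\Omega(\rho^2/p)$ exceeds $\alpha$, and $\psi(v_i)\le R$. This proves (8).

Lemma 5.1 applies to $V_+$. It shows that $\psi(v_i^+)-\psi(m_i)\le d_iQ^\sigma G_1/\rho$. By (4), these bounds sum to $O(\alpha Q^{\sigma-1}\|\psi'(V)\|^2)$. Since $2\sigma<1$, this is $o(\sum_i\Delta_i)$, and (8) completes the proof. □

**Theorem 5.4.** Let $1\le\tau\le n$ and $\Psi(V^0)\le\min\{\tau,n^{1/3}\}$. With the constant step $\alpha_*/(4\beta)$, the algorithm stays strictly feasible and stops after
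$$O\Big(\frac1{\alpha_*}\log\frac{2n}\tau\,\log\frac n\epsilon\Big)$$
inner iterations.

*Proof.* Take $\Gamma=4\beta$ and $\gamma=1/2$. Just after an update, $\Psi(\beta V)\le\Psi(V)+\frac12\beta^2\|V\|^2=O(n)$. Apply Lemmas 5.2 and 5.3 to each of the $O(\log\frac n\epsilon)$ inner loops. □

## 6. A Lower Bound for All Safe Schedules

In this section the schedule is safe and $\tau\le\theta^2n/128$. We show that, with few exceptions, a long step must be followed by many very short ones.

Put $g=\psi'(\beta)\in[\beta-1,\beta+1]$. By Lemma 4.1(b), we can fix $0<c_0\le\theta/16$ such that
$$0.9\le-\frac{f(w)}{\beta g}\le1.1\quad\text{and}\quad f'(w)=O(1)\qquad\text{whenever }|w-\beta^2|\le3c_0\beta^2.\tag{9}$$
Let $K$ be the largest integer with $\sum_{j<K}\alpha_j\le c_0$. We may assume that $K$ is finite, since otherwise no inner loop stops. Write
$$\eta_j=\alpha_j\sqrt n,\qquad T_k=\sum_{j<k}\eta_j .$$
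By Lemma 4.3 and safety, steps $0,\dots,K$ are carried out in every example below. Their iterates depend continuously on the parameters of the example. The symbol $\delta$ denotes the increment in one step.

**Lemma 6.1.** There is a constant $C_0$ such that $\eta_k\le C_0$ for all $k\le K$.

*Proof.* Let $C_0$ be large, and suppose that $k\le K$ is the first index with $\eta_k>C_0$. Put $\kappa=\sqrt{n-1}$, $B=0.7gC_0$ and $B'=1.2gC_0$.

Take $m=1$ and $A_1=\mathrm{diag}(\kappa,1,\dots,1)$. The iterates have the form $X=\mathrm{diag}(x_0,x,\dots,x)$ and $S=\mathrm{diag}(s_0,s,\dots,s)$. Put $w_0=x_0s_0$ and $w=xs$. Start with $x=s=\beta$, $w_0=3\beta^2$ and an arbitrary $s_0\ge B$. Then $\Psi(V^0)=\psi(\sqrt3)\le1$. System (3) gives
$$\delta s_0=\alpha_j\frac{\kappa f(w)+sf(w_0)/s_0}{x+sw_0/s_0^2},\qquad w_0^+=(1-r)\big((1+r)w_0+\alpha_jf(w_0)\big),$$
where $r=-\delta s_0/s_0$.

We claim that, for $j\le k$ and as long as $s_0\ge B$,
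$$1\le w_0\le3\beta^2,\qquad 0.8g\eta_j\le-\delta s_0\le1.2g\eta_j .$$
Assume the first estimate up to index $j$. Primal feasibility gives $x=\beta+O(1/\kappa)$, and (4) keeps $w$ in the interval (9). Since $B$ is large, the second estimate follows. For $j<k$ we then have $0<rs_0\le B'$. Therefore $w_0^+\le w_0$ and
$$w_0^+\Big(1+\frac{B'}{s_0^+}\Big)\ge(1-2\alpha_j)\,w_0\Big(1+\frac{B'}{s_0}\Big).$$
Telescoping gives $w_0^+\ge3\beta^2(1-2c_0)/(1+B'/B)\ge1$ whenever $s_0^+\ge B$. This proves the claim.

The minimum of $s_0$ over the indices $0,\dots,k$ is at most $B$ when the initial value is $B$. It exceeds $B$ when the initial value is large. For some initial value it thus equals $B$, and by the claim it is attained at index $k$. Step $k$ then gives $s_0^+\le B-0.8gC_0<0$, contradicting safety. □

We now describe the main example, which has $m=4$. Let $n=2q+6$. For odd $n$, append a diagonal entry on which all $A_i$ vanish and initially $X=S=\beta$; it does not affect the other entries.

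For parameters $H,L>0$ and variables $h_0,\dots,h_3$, put $z=L+h_0$ and $u=h_3-H$. Let $S$ be block diagonal, with blocks
$$h_0E_2,\qquad\begin{pmatrix}h_1+z&u\\u&h_1-z\end{pmatrix},\qquad \mathrm{diag}(h_2+h_1,\ h_2-h_1),$$
followed by $q$ copies of $q^{-1/2}\mathrm{diag}(h_3+h_2,\ h_3-h_2)$. Let $\mathcal L$ be the direction space of this affine family. The determinants $w_0,\dots,w_3$ of the four kinds of blocks satisfy
$$w_0=h_0^2,\qquad w_1=h_1^2-z^2-u^2,\qquad w_2=h_2^2-h_1^2,\qquad qw_3=h_3^2-h_2^2 .$$
In particular,
$$2Hu+H^2=qw_3+w_1+w_2+z^2.\tag{10}$$
Start at the point with all $h_i>0$ and all $w_i=\beta^2$, where $u$ is determined by (10). Take $X=\mathrm{adj}\,S$, the adjugate being formed in each block. Then $\Psi(V^0)=0$.

The sum $w_0+w_1+w_2+qw_3$ is affine in $h$. By polarization, $\mathrm{adj}\,\mathcal L\subseteq\mathcal L^\perp$. On a block of determinant $w$ with $X=\mathrm{adj}\,S$, we have $V=\sqrt wE_2$ and $\det D=1$. The choice $\Delta X=\mathrm{adj}\,\Delta S$ then gives
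$$D_X+D_S=\mathrm{Tr}(D_S)E_2=w^{-1/2}(\mathrm{adj}\,S\bullet\Delta S)E_2 .$$
Thus (3) holds if the derivative of each $w_i$ along $\Delta S$ equals $f(w_i)$. With $\delta_i=\delta h_i$ and $F_i=\alpha f(w_i)$, these conditions are equivalent to the solvable system
$$\begin{aligned}2h_0\delta_0&=F_0,&2H\delta_3&=F_1+F_2+qF_3+2z\delta_0,\\ 2h_1\delta_1&=F_1+2z\delta_0+2u\delta_3,&2h_2\delta_2&=F_2+2h_1\delta_1 .\end{aligned}\tag{11}$$
By uniqueness in (3), the relation $X=\mathrm{adj}\,S$ persists and (11) describes the algorithm exactly. Moreover,
$$w_1^+=w_1+F_1+\delta_1^2-\delta_0^2-\delta_3^2,\qquad w_2^+=w_2+F_2+\delta_2^2-\delta_1^2.\tag{12}$$

Define $\bar w_0=\beta^2$ and $\bar w_{j+1}=\bar w_j+\alpha_jf(\bar w_j)$. For $j\le K$ these numbers lie in $[(1-2c_0)\beta^2,\beta^2]$. Given $k<K$, we choose
$$H^2=q\bar w_k-s\sqrt n,\qquad 0\le s\le Q,\qquad L_0\le L\le Q^2,$$
where the constant $L_0$ is sufficiently large compared with $C_0$. Put $\Lambda_j=s+T_k-T_j$. Since $\eta_j=\Lambda_j-\Lambda_{j+1}\le C_0$,
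$$\sum_{j<i}\frac{\eta_j^2}{(L+\Lambda_j)^2}\le\frac{C_0}{L+\Lambda_i}\qquad(i\le k).\tag{13}$$
Finally, define $w_b<1$ by $f(w_b)=Y_b:=\sqrt n\,Q^{-10}$. Lemma 4.2 applies at $\sqrt{w_b}$. A superscript $j$ denotes the value after $j$ steps.

**Lemma 6.2.** Let $i\le k$, and suppose that $w_1^j\ge w_b$ for all $j\le i$. Then, for $j\le i$,
$$w_1^{j+1}=w_1^j+\chi_j\alpha_jf(w_1^j)-\Theta\Big(\frac{\eta_j^2L^2}{(L+\Lambda_j)^2}\Big),\qquad \tfrac12\le\chi_j\le2.\tag{14}$$
For $j\le i+1$ we have $w_0^j,w_2^j\in[1+\theta/4,\beta^2]$, $w_1^j\le\beta^2$, $w_3^j=\bar w_j+o(1)$, and
$$2Hu^j=q(\bar w_j-\bar w_k)+s\sqrt n+O(Y_b).\tag{15}$$
The implied constants do not depend on $L_0$.

*Proof.* We use induction on $j$. The assertions about index 0 follow from (10). Assume them up to an index $j\le i$. By (9), (11) and (15),
$$h_1=\Theta(L+\Lambda_j)=O(\sqrt n),\quad \delta_0=O(\alpha_j),\quad -\delta_3=\Theta(\eta_j),\quad |F_1|\le\eta_jQ^{-10},\quad \delta_1=O(\eta_j).$$
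Substituting $\delta_1$ into (12) gives
$$w_1^+=w_1+F_1\big(1+O(C_0/L)\big)-\frac{w_1+z^2}{h_1^2}\delta_3^2+O\Big(\frac{\eta_j^2L}{h_1\sqrt n}+\frac{\eta_j^2}n\Big).$$
The last term is $O(1/L)$ times the preceding one, which proves (14). Hence $w_1$ decreases when $w_1\ge1$ and otherwise increases by at most $o(1)$. So $w_1^+\le\beta^2$.

In the same way,
$$w_2\ge w_2^+\ge w_2\big(1-4\alpha_j-O(\eta_j^2/h_1^2)\big),\qquad w_0\ge w_0^+\ge(1-2\alpha_j)w_0 .$$
By (13) and the choice of $c_0$ and $L_0$, both quantities stay above $1+\theta/4$.

Put $Z=(2Hu+H^2)/q$. By (10), $Z=w_3+O(Q^4/n)$. By (11),
$$Z^+=Z+\alpha_jf(Z)+O(\alpha_jY_b/n).$$
Using (9), the discrete Gronwall inequality gives $Z^{j+1}=\bar w_{j+1}+O(Y_b/n)$. This proves (15) and the assertion about $w_3$. □

Let $C_1,C_2$ be large constants, and put $\eta_*=\sqrt{C_2\,\omega\log Q}$. Call a step $k<K$ *long* if $\eta_k\ge\eta_*$. Call it *quiet* if
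$$\sum_{j<k:\ T_k-T_j\le Q^2}\eta_j^2\le C_1 .$$

**Lemma 6.3.** There is a constant $c_1>0$, independent of $C_2$, with the following property. If step $k$ is long and not quiet, then $c_1\eta_k^2\le w_b/2$. Moreover, every number in $[w_b-c_1\eta_k^2,\ w_b]$ equals $w_1^{k+1}$ for some $(s,L)$ satisfying the hypothesis of Lemma 6.2 with $i=k$.

*Proof.* Move $(s,L)$ along the segments from $(Q,L_0)$ to $(0,L_0)$ and then to $(0,Q^2)$. As long as the previous values of $w_1$ are at least $w_b$, (13) and (14) give
$$w_1^j\ge1+\frac\theta2-O\Big(\frac{C_0L^2}{L+\Lambda_j}\Big)\qquad(j\le k).\tag{16}$$
At the beginning of the path, (14) and (16) imply $w_1^j>1$ for all $j\le k+1$.

At the end of the path, $w_1^j\ge w_b$ cannot hold for all $j\le k$. Otherwise we could sum (14) over the indices $j<k$ with $T_k-T_j\le Q^2$. The positive terms total $O(Q^{-8})$. The subtracted terms total $\Omega(C_1)$, which exceeds $\beta^2+1$ for large $C_1$.

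Hence there is a first point of the path at which $\min_{j\le k}w_1^j=w_b$. Let the minimum be attained at $j$. By (16), $s+T_k-T_j=O(L^2)$. It follows from (14) that
$$w_1^k\le w_b+O(Q^{-6})\le w_b+\omega .$$
Also $s=O(1)$, because $s>0$ only when $L=L_0$. Since $\omega=o(\eta_k^2)$, one more application of (14) gives $w_1^{k+1}\le w_b-2c_1\eta_k^2$ for a constant $c_1>0$. Safety forces the right-hand side to be positive. The intermediate value theorem, applied to the part of the path already traversed, finishes the proof. □

**Lemma 6.4.** Let step $k$ be long and not quiet, and put $r=\lceil\eta_k/\eta_*\rceil$. Then no step $k+l<K$ with $1\le l<r$ is long.

*Proof.* We prove the stronger bound $\eta_{k+l}\le Q^{-4-10(r-1-l)}$. Suppose that $l$ is the first index at which it fails.

By Lemmas 4.2 and 6.3, $f(w_1^{k+1})$ can be given any value between $Y_b$ and $Y_b\exp(c_2\eta_k^2/\omega)$, where $c_2>0$ does not depend on $C_2$. Since $r\le2\eta_k^2/\eta_*^2$, the upper end is at least $\sqrt n\,Q^{10(r-1)}$ once $C_2\ge20/c_2$. Choose the example so that
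$$f(w_1^{k+1})=Y:=\sqrt n\,Q^{10(r-l)}.$$
The choice of $l$ gives
$$\sum_{1\le i<l}\alpha_{k+i}Y\le2Q^{-4},\qquad \alpha_{k+l}Y>Q^6 .$$

At index $k+1$, Lemma 6.2 gives $u,z,h_1,h_2=O(Q^2)$ and $w_2\ge1+\theta/4$. Suppose that all $w_i$ are within $\omega$ of their values at that index, and all $h_i$ are within 1 of theirs. Then $f(w_1)=\Theta(Y)$ by Lemma 4.2, and (11) gives
$$\delta_0,\delta_3=O(Q^{-10}\alpha Y),\qquad \delta_1,\delta_2=O(\alpha Y).$$
If $\alpha Y\le1$, each $w_i$ changes by $O(\alpha Y)$. The total change before step $k+l$ is therefore $O(Q^{-4})=o(\omega)$, so the supposition holds inductively.

At step $k+l$ we have $F_1=\Omega(Q^6)$ and $2h_1\delta_1\sim F_1$. Thus $\delta_1=\Omega(Q^4)$ exceeds $h_2$. Since $F_2<0$, (11) yields
$$h_2^+-h_1^+=(h_2-h_1)\Big(1-\frac{\delta_1}{h_2}\Big)+\frac{F_2}{2h_2}<0 .$$
This is a diagonal entry of the new $S$, contradicting safety. □

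**Theorem 6.5.** Let $1\le\tau\le\theta^2n/128$. With any safe schedule, every completed inner loop on every problem has $\Omega(1/\alpha_*)$ steps. The algorithm therefore cannot stop before
$$\Omega\Big(\frac1{\alpha_*}\log\frac n\epsilon\Big)$$
inner iterations. It suffices to assume safety on problems with $m\le4$.

*Proof.* Lemma 6.1 gives $T_K\ge c_0\sqrt n-C_0$. We split $T_K$ into three parts.

The steps that are not long contribute at most $\eta_*K$.

By Lemma 6.4, a long step $k$ that is not quiet is at distance at least $\eta_k/\eta_*$ from the next long step. Such steps contribute at most $\eta_*K+C_0$.

For the quiet long steps, divide the range of $T_k$ into intervals of length $Q^2$. Apply the definition of quietness to the last quiet step in each interval. The quiet long steps of that interval contribute at most $C_1/\eta_*+C_0=O(Q^{3/2})$. Their total over all intervals is $O(\sqrt{n/Q})$.

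Hence $2\eta_*K\ge(c_0-o(1))\sqrt n$, that is, $K=\Omega(1/\alpha_*)$. By Lemma 4.3 every completed inner loop has more than $K$ steps. There are $\Omega(\log\frac n\epsilon)$ such loops. □

**Corollary 6.6.** Let $\tau=\tau_0n$ with a fixed $0<\tau_0\le\theta^2/128$, and consider starting points with $\Psi(V^0)\le1$. The best worst-case iteration count of a safe schedule is
$$\Theta\Big(\frac{\sqrt n\,(p+\log n)^{3/2}}{p\,\sqrt{\log(p+\log n)}}\,\log\frac n\epsilon\Big).$$
Its least order over $1\le p\le n^{o(1)}$ is $\sqrt{n\log n/\log\log n}\,\log\frac n\epsilon$, attained at $p=\Theta(\log n)$.

## 7. The Sharp Limit for a Constant Step

Fix $p\in[1,2]$ and $\gamma>1$. Let $\tau=o(n)$, $g=\psi'(\beta)$ and $\alpha=2\gamma\alpha_*/g$. We first find a point from which the constant step $\alpha$ fails. We then trace that point back to a starting point allowed by Definition 3.1.

Fix a small $\phi>0$. The matrices consist of a block of order 2 and two groups of $n_1$ and $n_2$ diagonal entries, equal within each group. Here $n_1+n_2=n-2$ and $n_2/n_1=2\phi^2+O(1/n)$. Let $e_1,e_2$ be the unit vectors of $R^2$, and take
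$$A_1=e_1e_1^T\oplus\frac{-E}{\sqrt{n_1}}\oplus0,\qquad A_2=\frac{e_1e_2^T+e_2e_1^T}{\sqrt2}\oplus0\oplus\frac{-E}{\sqrt{n_2}},\qquad A_3=e_2e_2^T\oplus0\oplus0 .$$
The direction (3) preserves this form. From now on $X,S,V,M,N$ refer to the block of order 2, and $(x_i,s_i)$ are the entries of group $i$. Put
$$N_0=\frac{\alpha g\sqrt{n_1}}2\begin{pmatrix}1&\phi\\\phi&0\end{pmatrix}.$$
Its unit eigenvectors $a,a'$ have no zero entry. The corresponding eigenvalues of $N_0^2/(2\omega\log Q)$ tend to constants $\lambda>\lambda'>0$ with $\lambda+\lambda'=\gamma^2/2$.

Choose $\phi$ so small that $\lambda>1/2$. Fix $\sigma$ with $1/2<\sigma<\min\{\lambda,1\}$, and an integer $j_0$ with $j_0(\lambda-\lambda')\ge101$. Define $t_*<1$ and $t_0$ by
$$G(t_*)=\sqrt{n/Q},\qquad t_0^2=t_*^2+2(j_0\lambda-\sigma)\,\omega\log Q .$$
By Lemma 4.2, $t_0\sim\rho$, and for fixed $s$,
$$t^2=t_*^2-2(s+o(1))\,\omega\log Q\quad\Longrightarrow\quad-\alpha\psi'(t)=\rho\,Q^{s-1+o(1)}.\tag{17}$$
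Finally, set
$$\eta=\frac{\alpha g\sqrt{n_1}}{t_0}=\Theta\Big(\sqrt{\frac{\log Q}Q}\Big),\qquad J=\Big\lceil\frac{4\beta^4}{\phi^2\eta^3t_0^4}\Big\rceil=O(Q^6).$$
Let $Z_0$ be the point with $X=S=t_0E$ and $x_i=s_i=\beta-J\alpha g/2$. Choose $b$ and $C$ to make it feasible.

**Lemma 7.1.** Starting from $Z_0$, the step $\alpha$ destroys positive definiteness within $j_0+2$ iterations.

*Proof.* Suppose that $X,S=t_0(E+o(1))$ and $x_i,s_i=\beta+o(1)$, so that $D=E+o(1)$. Put $F=-\frac\alpha2\psi'(V)$. After eliminating the group increments, (3) becomes a linear system of fixed size. In the limit it reads
$$\tfrac\alpha2(D_X+D_S)=F,\qquad (D_X)_{22}=0,\qquad N_{11}=(N_0)_{11},\qquad N_{12}=(N_0)_{12}.$$
This system is nonsingular, so
$$N=N_0+F_{22}e_2e_2^T+o(\|N_0\|+\|F\|).\tag{18}$$
Also, as long as the new point has the same form, $V_+^2$ is conjugate to $M^2-N^2+(MN-NM)$ by a matrix $E+o(1)$.

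We claim that after $j\le j_0$ steps,
$$V^2=t_0^2E-jN_0^2+o(\omega\log Q).$$
Indeed, for $j<j_0$ this formula and (17) give $\|F\|\le\rho/Q$, because $\sigma<\lambda$. Then $N=N_0+o(\|N_0\|)=o(\rho)$. Both $M^2-V^2$ and $MN-NM$ are $o(\omega\log Q)$, so the claim follows by induction.

After $j_0$ steps, (17) gives $F=B(aa^T+o(1))$ with $B=\rho Q^{\sigma-1+o(1)}$. The other eigenvalue of $F$ is at most $\rho/Q$. Note that $B=o(\rho)$ and $\omega\log Q=o(B^2)$. By (18), $N=Ba_2^2e_2e_2^T+o(B)$.

Work in an eigenbasis of $M$. The eigenvalues of $M^2$ differ by $\Theta(\rho B)$, and the smaller one is $t_0^2+O(\omega\log Q)$. The matrices $N^2$ and $MN-NM$ are $O(B^2)$, and the latter has zero diagonal. The smaller eigenvalue of $V_+^2$ is therefore
$$t_0^2-\|Na'\|^2+o(B^2)=t_0^2-\Theta(B^2).$$
Its eigenvector tends to $a'$, because $V_+^2=t_0^2E+2t_0B(aa^T+o(1))$.

Since $B^2/\omega=Q^{2\sigma-1+o(1)}$, Lemma 4.2 shows that at the next step $F=B'(a'a'^T+o(1))$ with $B'\to\infty$. By (18),
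$$V+\alpha D_X=V+F-N=B'\big(a'a'^T-(a_2')^2e_2e_2^T+o(1)\big).$$
The determinant of the matrix in parentheses tends to $-(a_1'a_2')^2<0$. □

**Lemma 7.2.** There is a starting point with $\Psi(V^0)=o(1)$ from which the first inner loop reaches $Z_0$ in $J$ steps.

*Proof.* We construct feasible points $Z_1,\dots,Z_J$ such that one step leads from $Z_j$ to $Z_{j-1}$. At $Z_j$ put $T=j\eta$, and let $\nu_1\ge\nu_2$ be the eigenvalues of $V/t_0$. We maintain
$$\nu_2\ge1-jQ^{-98},\qquad \nu_1-\nu_2\le\eta^{1/4},\qquad \nu_1^2+\nu_2^2\le3+2\phi\eta\sqrt T,\tag{19}$$
together with $x_i,s_i=\beta+O(J\alpha)$. In particular, the eigenvalues of $V$ lie between $t_-:=\sqrt{t_0^2-\omega}$ and $3\beta$.

*Existence of $Z_j$.* Temporarily replace $\psi'(t)$ in (3) by $\psi'(\max\{t,t_-\})$. By (17), $\alpha$ times its absolute value is at most $Q^{-100}$ for $t\le4\beta$.

Consider the ball of radius $2\alpha g\sqrt n=o(\rho)$ about $Z_{j-1}$, in the scaled norm at $Z_{j-1}$, within the affine space of feasible pairs of our form. On this ball the primal and dual matrices change by factors $1+o(1)$ in the Löwner order. So do the scaled eigenvalues, and so does $P$, by monotonicity of the matrix geometric mean. The modified direction $\Delta(Z)$ thus has norm at most $(g+o(1))\sqrt n$. Hence $Z\mapsto Z_{j-1}-\alpha\Delta(Z)$ maps the ball into itself. Brouwer's theorem gives a fixed point $Z_j$.

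By Lemma 2.1, passing from $Z_{j-1}$ to $Z_j$ lowers $\nu_2$ by at most $Q^{-98}$ and changes each $\nu_i^2$ by $O(\eta^2)$. This proves the first inequality in (19) and shows that the modification of $\psi'$ is inactive. For $T\le\eta^{-1/2}$ it also gives $\nu_i=1+O(\eta^{1/2})$, and hence all of (19).

*The two groups.* Each $x_i$ and $s_i$ changes by $O(\alpha)$ per step. By (3),
$$\delta x_i+\delta s_i=-\alpha g\,(1+O(J\alpha)),\tag{20}$$
where increments are taken in the forward direction. Write
$$X=t_0\begin{pmatrix}x&z\\z&1\end{pmatrix},\qquad S=t_0\begin{pmatrix}u&c\\c&*\end{pmatrix}.$$
Feasibility and (20) give
$$\delta u-\delta x=\eta+O(n^{-1/3}),\qquad \delta c-\delta z=\phi\eta+O(n^{-1/3}).\tag{21}$$
Consequently $x-u=T+o(1)$ and $z-c=\phi T+o(1)$ at $Z_j$.

*The block for $T>\eta^{-1/2}$.* By (19) at $Z_{j-1}$, we already know that $\nu_1-\nu_2=o(1)$ and $\nu_1^2=o(\sqrt T)$ at $Z_j$. Factor
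$$P=UU^T,\qquad U=\begin{pmatrix}1&\xi\\0&1\end{pmatrix}\mathrm{diag}(\sqrt{\pi_1},\sqrt{\pi_2}),\qquad \pi=\pi_1\pi_2 .$$
Scaling by $U$ instead of $D$ is an orthogonal change of basis. Let $\tilde V,\tilde N$ denote $V/t_0,N/t_0$ in this basis. Then
$$\tilde V_{11}=\pi_1u,\qquad \tilde V_{22}=\frac1{\pi_2},\qquad \tilde V_{12}=\frac{z-\xi}{\sqrt\pi}=(c+\xi u)\sqrt\pi=o(1).$$
Thus $\pi\sim1/u$, $\pi_1\sim\nu_1/u$ and $c=-zu+o(\sqrt u)$. Using also $\det X=\det P\det V$, we obtain
$$z=\frac{\phi T}{1+u}+o(1),\qquad T+u+o(1)=z^2+\pi\nu_1\nu_2 .$$
These relations exclude $u\le1$. They then give $z^2\ge T/2$, hence $u=O(\sqrt T)$, and finally
$$z\sim\xi\sim\sqrt T,\qquad u\sim\phi\sqrt T,\qquad \pi\xi\sim1/\phi,\qquad \pi,\pi_1=o(1).$$

By (21), the $(1,1)$ and $(1,2)$ entries of (3) read, up to errors $O(Q^{-90})$,
$$(1+\pi_1^2)\,\delta u-2\xi\,\delta z=\eta,\qquad \pi\xi\,\delta u+(1+\pi)\,\delta z=-\pi\phi\eta .$$
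Their solution satisfies $\delta u\sim-\phi\eta/(2\sqrt T)$ and $\delta z\sim-\eta/(2\sqrt T)$. Up to the same errors, $\tilde N_{11}=\pi_1\delta u$, $\tilde N_{12}=-\delta z/\sqrt\pi$ and $\tilde N_{22}=0$. Therefore
$$\|\tilde N\|^2\sim\frac{\phi\eta^2}{2\sqrt T},\qquad \mathrm{Tr}\,\tilde N=O\Big(\frac{\nu_1\eta}T\Big).$$
By Lemma 2.2, this backward step increases $\nu_1-\nu_2$ by at most $O(\eta^2T^{-5/4})$. By Lemma 2.1, it increases $\nu_1^2+\nu_2^2$ by $(1+o(1))\|\tilde N\|^2$. The estimates are uniform in $j$, and summation gives
$$\nu_1-\nu_2=O(\eta^{1/2}),\qquad \nu_1^2+\nu_2^2=2+o(1)+(1+o(1))\,\phi\eta\sqrt T .$$
This closes the induction for (19).

*The starting point.* At $j=J$ we have $\phi\eta\sqrt T\sim2\beta^2/t_0^2$ and $t_0\to0$. So both eigenvalues of $V$ are $\beta+o(1)$. By (20) and the choice of $Z_0$, $\sqrt{x_is_i}=\beta+O(J^2\alpha^2)$. Dividing all scaled eigenvalues by $\beta$, we find
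$$\Psi(V^0)=o(1)+O(nJ^4\alpha^4)=o(1).$$
Since $(J+j_0+2)\alpha=o(1)$, Lemma 4.3 shows that the inner loop does not stop during these steps or those of Lemma 7.1. □

**Theorem 7.3.** Fix $p\in[1,2]$ and $\gamma>0$, and let $1\le\tau=o(n)$. For large $n$, the constant step
$$\alpha=\frac{2\gamma\alpha_*}{\psi'(\beta)}\sim\gamma\,\frac{4\sqrt2\,p}{\psi'(\beta)}\sqrt{\frac{\log\log n}{n(\log n)^3}}$$
is safe if $\gamma<1$, and so is every smaller step. If $\gamma>1$, it loses positive definiteness within $O((\log n)^6)$ iterations on a problem with $m=3$ and $\Psi(V^0)=o(1)$.

*Proof.* For $\gamma<1$, apply Lemma 5.2 with $\sqrt\gamma$ in place of $\gamma$ and $\Gamma=\psi'(\beta)/\sqrt\gamma$. For $\gamma>1$, combine Lemmas 7.1 and 7.2. □

## 8. Concluding Remarks

In the setting of Corollary 6.6, predetermined steps reduce the factor $(\log n)^2$ of [14] to $(\log n)^{3/2}/\sqrt{\log\log n}$, and no further. Increasing $p$ helps until $p$ is of order $\log n$. In contrast with gradient descent, nonconstant schedules gain at most a constant factor.

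The lower bound does not cover rules that inspect the iterates, such as line searches. For $\tau=o(n)$, a factor $\log(n/\tau)$ separates Theorems 5.4 and 6.5. Both main examples use one non-diagonal block of order 2, and we do not know whether the same lower bounds hold for linear optimization.

## References

1. W. Ai, S. Zhang: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16, (2005), pp. 400–417.
2. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2, (2018), pp. 140–178.
3. J.M. Altschuler, P.A. Parrilo: Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, (2023).
4. Y.Q. Bai, M. El Ghami, C. Roos: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15, (2004), pp. 101–128.
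5. R. Bhatia, F. Kittaneh: On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.*, 11, (1990), pp. 272–277.
6. H. Bruin, R. Fokkink, G. Gu, C. Roos: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, (2014).
7. A. Deza, E. Nematollahi, T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113, (2008), pp. 1–14.
8. P. Dietz, D. Sleator: Two algorithms for maintaining order in a list. *Proc. 19th ACM STOC*, (1987), pp. 365–372.
9. Y. Li, T. Terlaky: A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity. *SIAM J. Optim.*, 20, (2010), pp. 2853–2875.
10. J. Ma, Y. Chen: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, (2026).
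11. J. Peng, C. Roos, T. Terlaky: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, 93, (2002), pp. 129–171.
12. M.J. Todd, Y. Ye: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62, (1996), pp. 233–252.
13. M.W. Zhang: A large-update interior-point algorithm for convex quadratic semi-definite optimization based on a new kernel function. *Acta Math. Sin. (Engl. Ser.)*, 28, (2012), pp. 2313–2328.
14. D. Zhao, M. Zhang: A primal-dual large-update interior-point algorithm for semi-definite optimization based on a new parametric kernel function. *Stat. Optim. Inf. Comput.*, 1, (2013), DOI: 10.19139/soic.v1i1.8.
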